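# Asynchronous Byzantine Machine Learning (the case of no server)

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed learning is often thought to be easier than consensus, because models can be averaged and need only be close. We determine when this is true. We consider $n$ workers with identically distributed data, a common random seed and no trusted server, facing an all-knowing adversary that adaptively corrupts a constant fraction of them. For three basic tasks we locate a threshold. On one side, the workers can agree on a good model without sending any message. On the other, they need latency nearly linear in $n$, however much data they use.

For stationary points of a $K$-smooth cost with initial gap $\Delta$, a seed with $\ell$ values buys a squared gradient norm of exactly $K\Delta/\ell$. For $\epsilon$-approximate local minima in high dimension, the seed needs $\tilde\Theta(\epsilon^{-3/2})$ bits, exponentially more than for stationary points. For PAC learning of a common classifier with an unlimited seed, the threshold is finite Littlestone dimension. All the lower bounds come from one adversary, *Kleidion*, which forces any fast protocol to choose its model continuously in the data.

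## 1. Introduction

A parameter server does two jobs. It aggregates gradients, and it decides which model the system has learned. Kardam (Damaskinos et al., 2018) initiated the study of the first job under asynchrony and Byzantine workers. For the second, it assumes a reliable server and points to state-machine replication. Replication requires consensus, which has no deterministic asynchronous solution (Fischer et al., 1985). Against an all-knowing adaptive adversary, consensus takes nearly linearly many rounds even with randomization and synchrony (Efron, 2026).

Damaskinos et al. close with a thesis and a question. The thesis is that differentiability makes learning easier than the discrete tasks of distributed computing. The question is what can be done beyond gradient-based algorithms. El-Mhamdi et al. (2021) supported the thesis by replacing the server with approximate agreement. Their protocol, however, ends by choosing an iterate with a common seed. To our knowledge, it has remained open whether this seed can be dropped, whether the thesis extends to local minima, and which other learning problems escape the cost of consensus.

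We answer these three questions (Table 1).

| Task | Achievable with no messages | Requires latency $\Omega(n/\log n)$ |
|---|---|---|
| Stationary point, $\ell$ seed values | Any mean squared gradient above $K\Delta/\ell$ | Any squared gradient below $K\Delta/\ell$ |
| Local minimum, $b$ seed bits | $b=O(N\log(dN))$ | $b+1\le \min(d,cN)$, with the bound divided by $b+1$ |
| PAC learning, unlimited seed | Finite Littlestone dimension | Infinite Littlestone dimension |

**Table 1: Results for $\Theta(n)$ Byzantine workers and sufficiently close outputs. Here $d$ is the dimension, $\rho$ the Lipschitz constant of the Hessian, $N=\Delta\sqrt\rho/\epsilon^{3/2}$, and $c$ a universal constant.**

The untrained model already has squared gradient norm at most $2K\Delta$. Without a seed, then, no fast protocol improves on this guarantee by more than a factor of two. Each seed bit halves it again. Local minima behave differently: up to a logarithm, they cost one bit for every iteration of a second-order method.

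The lower bounds hold for all randomized protocols with any finite sample size, and even in synchronous networks. The main tool is a selection theorem, which extracts continuous maps from a protocol that succeeds with probability only $1\%$. The main construction is a smooth cost of small height that has negative curvature at exponentially many prescribed points.

## 2. Computing Model

There are $n$ workers on a complete asynchronous network, and at most $f<n/3$ of them become Byzantine. An *instance* consists of an oracle and a set of *valid* models. All workers have the same oracle, which answers each call with fresh randomness. A *draw* is an oracle call or a private fair coin flip. Each worker makes at most $m$ draws, where $m$ is any finite number chosen by the protocol. Local computation and message size are unrestricted.

All workers start with the same *seed*, chosen after the instance is fixed. The adversary knows the instance and the seed, sees every draw, and schedules the workers and their messages. It may corrupt a worker at any moment, including between a draw and its use. This is the adaptive full-information model.

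**Definition 1** (Time)**.** *Local computation is instantaneous, and a message between honest workers takes at most one time unit. A run succeeds with latency $R$ if, by time $R$, all honest workers have output valid models that are pairwise within distance $\delta$.*

We fix a constant $\beta\in(0,1/2)$, for example $\beta=0.01$.

**Definition 2** (Byzantine resilience)**.** *A seed resists on an instance if, given that seed, the run succeeds with probability greater than $\beta$ against every adversary.*

**Definition 3** (Silent and fast protocols)**.** *A protocol is silent if it sends no messages. For an integer $k\ge1$, it is $k$-fast if its latency satisfies*

$$k(R+2)\ln(2n+1)\le B,\qquad B\triangleq\frac{\beta^2f^2}{8n}.\tag{1}$$

Ruling out $k$-fast protocols thus gives $R+2=\Omega(f^2/(kn\log n))$. Inequality (1) implies $kR\le f/2$ and $2f+k<n$.

For optimization, the oracle returns an estimate $G(x,\xi)$ of the gradient of a cost $Q:\mathbb R^d\to\mathbb R$.

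**Assumption 1** (Unbiased estimator of bounded variance)**.** $\mathbb E\,G(x,\xi)=\nabla Q(x)$ *and* $\mathbb E\|G(x,\xi)-\nabla Q(x)\|^2\le d\sigma^2$*, with* $\sigma>0$.

**Assumption 2** (Initial gap)**.** $Q(0)-\inf Q\le\Delta$.

Call a family of instances, indexed by a metric space, *finite-valued* if all oracle answers lie in one finite set and the probability of each answer to each query is continuous in the index.

Costs whose gradients are uniformly bounded, and pointwise continuous in the index, always yield such a family. It suffices to round each gradient coordinate at random, without bias, to a neighboring multiple of $\sigma$. This oracle satisfies Assumption 1.

## 3. Kleidion

Our adversary[^1] has two components. The poisoning component makes rare failures likely. The scheduling component arranges runs in a grid whose neighboring runs are almost identical. Throughout this section, the protocol is $k$-fast. The seed is fixed until Theorem 2.

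[^1]: Kardam is named after a Bulgarian khan who held off Byzantium. Kleidion (1014) is a battle that Byzantium won.

### 3.1. Poisoning Component

**Lemma 1** (Forcing a rare event)**.** *Consider a finite sequence of draws with countably many outcomes each. Suppose that the owner and the law $P_j$ of draw $j$ are determined by the earlier outcomes. If an event $E$ has probability at least $e^{-B}$, an adversary can make it certain while corrupting at most $\sqrt{2nB}$ workers in expectation.*

*Proof.* Let $P$ be the law of the sequence. Let $\tilde P=P(\cdot\mid E)$, with conditional laws $\tilde P_j$. Keep a number $h_p$ for every worker, initially $1$. At draw $j$, with owner $p$ and $h=h_p$, proceed as follows.

1. If $p$ is honest and draws $x$, keep $x$ with probability $\min\{1,\tilde P_j(x)/(hP_j(x))\}$. Otherwise corrupt $p$.
2. If $p$ is now corrupt, replace its draw by a sample from the law proportional to $(\tilde P_j-hP_j)_+$.
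3. Given the resulting outcome $x$, set $h_p=\min\{1,hP_j(x)/\tilde P_j(x)\}$.

We claim that the outcomes follow $\tilde P$ and that, given the outcomes so far, the workers are honest independently with probabilities $h_p$. Assume this holds before draw $j$. The probability of outcome $x$ with $p$ still honest is $\min\{hP_j(x),\tilde P_j(x)\}$. The remaining mass is $\sum_x(\tilde P_j-hP_j)_+(x)$, so the probability of $x$ with $p$ corrupt is $(\tilde P_j-hP_j)_+(x)$. The two add up to $\tilde P_j(x)$, and step 3 is Bayes' rule. No other worker's status is involved, which proves the claim. In particular, $E$ occurs.

Let $\psi(u)=u-1-\ln u\ge0$. For $x\sim\tilde P_j$, the variable $u=hP_j(x)/\tilde P_j(x)$ satisfies $\mathbb Eu\le h$. Hence

$$\mathbb E\,\psi(\min\{1,u\})\le\mathbb E\,\psi(u)\le\psi(h)+\mathrm{KL}(\tilde P_j\|P_j).$$

By the chain rule, the final values satisfy $\sum_p\mathbb E\,\psi(h_p)\le\mathrm{KL}(\tilde P\|P)\le B$. Since $\psi(h)\ge(1-h)^2/2$ on $(0,1]$, Cauchy–Schwarz gives $\sum_p\mathbb E(1-h_p)\le\sqrt{2nB}$. □

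### 3.2. Scheduling Component

We only use lock-step runs. Workers act at times $0,\dots,R$, and each message either arrives after one time unit or is omitted. A *schedule* lists the omissions, which in each round come from at most $k$ senders.

A worker's *tape* contains an independent outcome for each draw index and each request that the worker could make. A *tape vector* has one tape per worker. A schedule and a tape vector determine a run in which every worker executes the protocol.

Call such a run *good for instance $a$* if, by time $R$, some $n-f$ workers output models that are valid for $a$ and pairwise within $\delta$. If the seed resists on $a$, then for every schedule

$$\Pr\nolimits_a[\text{the run is not good for }a]<e^{-B}.\tag{2}$$

Otherwise, the adversary corrupts the at most $kR\le f/2$ senders of omitted messages and applies Lemma 1. It gives up if this needs more than $f/2$ further corruptions. By Markov's inequality, it gives up with probability at most $2\sqrt{2nB}/f=\beta$. In all other cases the run is not good, so the honest workers fail.

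**Lemma 2** (Grid of runs)**.** *Let $M=n(2n+1)^R$. To each $t\in\{0,\dots,M\}^k$ one can assign a schedule and a coloring $\chi_t:[n]\to\{0,\dots,k\}$ with the following properties. Given tape vectors $\omega^0,\dots,\omega^k$, let $e_t$ be the run with that schedule in which worker $p$ takes its tape from $\omega^{\chi_t(p)}$.*

*(a) If $t_i=0$, color $i$ is unused. If some $t_i=M$, color $0$ is unused. If $t\in\{0,M\}^k$, nothing is omitted.*

*(b) For every unit cell of the grid, all but at most $k$ workers have the same final state in all its corner runs.*

*Proof.* We regard a worker's tape as part of its state. By induction on $R$, we also label each edge $(u,u+1)$ of the path $\{0,\dots,M\}$ with a worker. The invariant is that moving any one coordinate along an edge changes the final state of that edge's label only. This implies (b).

For $R=0$, let $\chi_t(p)$ be the largest $i$ with $p\le t_i$, or $0$ if there is none. Label $(u,u+1)$ with worker $u+1$.

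To add a round, replace each edge $(u,u+1)$, with label $p$, by the path

$$(u,0),(u,1),\dots,(u,n),(u+1,n),\dots,(u+1,1),(u+1,0).$$

This path has $2n+1$ edges. Position $(v,j)$ has *base* $v$ and omits the new round's messages from $p$ to workers $1,\dots,j$. A point of the new grid takes the coloring and schedule given by its $k$ bases. It then adds one round with the union of its $k$ sets of omissions.

A step between $j-1$ and $j$ affects only receiver $j$, and gets label $j$. The middle step changes only the previous state of $p$, all of whose new messages are omitted, and gets label $p$. The endpoints of the new path have the old endpoints as bases and omit nothing, so (a) is preserved. □

### 3.3. Combining the Components

In a finite-valued family, lock-step runs involve finitely many possible queries and outputs. Tape vectors therefore range over a finite set, and their law is continuous in the instance.

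**Theorem 1** (Continuous selection)**.** *Let $X$ be a compact finite-valued family with models in $\mathbb R^d$. Let $A\subseteq X$ be the set of instances on which the seed resists, and let $r>0$. There is an open set $U\supseteq\bar A$ with the following property.*

*For every finite simplicial complex $Y$ of dimension at most $k$ and every continuous $h:Y\to U$, there is a continuous $\phi:Y\to\mathbb R^d$ such that each $\phi(y)$ lies within $2\delta$ of a possible output that is valid for some instance within distance $r$ of $h(y)$.*

The complex may be arbitrarily large, so a union bound over its faces would fail. We choose tapes face by face instead.

*Proof.* Call a tuple $(\omega^0,\dots,\omega^k)$ *good for $a$* if all its runs $e_t$ are good for $a$, and *bad* otherwise. Suppose its entries are drawn independently under $a\in A$. Then each $e_t$ has correctly distributed tapes, so by (2) the tuple is bad with probability at most $q_0=(M+1)^ke^{-B}$. By (1),

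$$(k+1)!\,(M+1)^k\le\big(n(n+1)(2n+1)^R\big)^k\le\tfrac14(2n+1)^{k(R+2)}\le\tfrac14e^B.$$

Thus $q_0\le1/(4(k+1)!)$. Put $\eta=1/(4k(k+1)!)$.

Shrink $r$ so that instances within distance $2r$ have tape-vector laws within total variation $\eta$. Let $U$ be the open $r/2$-neighborhood of $A$. Subdivide $Y$ until the image of each simplex has diameter below $r/2$. For each vertex $v$, pick $a_v\in A$ within $r/2$ of $h(v)$.

*Choosing tapes.* A *flag* is a chain of faces $\tau_0\subset\dots\subset\tau_j$ with $\dim\tau_i=i$. We assign a tape vector $\omega_\tau$ to every face, in order of dimension. The *risk* of a flag is the probability that $(\omega_{\tau_0},\dots,\omega_{\tau_j})$ becomes bad for $a_{\tau_0}$ when completed by $k-j$ independent tape vectors drawn under $a_{\tau_0}$.

We ensure that the flags ending at any $j$-face have average risk at most $q_0+j\eta$. For a vertex, a suitable choice exists by averaging. For a face $\tau$ of higher dimension, draw $\omega_\tau$ under the instance of one of its vertices. The expected risk of each flag ending at $\tau$ exceeds the risk of that flag with $\tau$ removed by at most $\eta$. Averaging over these flags and using the bound for the facets of $\tau$ shows that a suitable $\omega_\tau$ exists.

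Exactly $(j+1)!$ flags end at a $j$-face. So every flag has risk at most $(k+1)!(q_0+k\eta)\le1/2$. In particular, its tapes can be completed to a good tuple.

*Defining $\phi$.* For a run $e$, let $c(e)$ be the output of the first worker whose output is within $\delta$ of at least $n-f$ outputs. Set $c(e)=0$ if there is no such worker.

Each $y\in Y$ is a convex combination of the barycenters of a flag. Call the weights $\lambda_0(y),\dots,\lambda_k(y)$, padding with zeros. They are continuous in $y$, and $y$ determines $\tau_i$ whenever $\lambda_i>0$. Put $t_i=M\lambda_i/\max_j\lambda_j$ for $1\le i\le k$. Complete the flag's tapes to a good tuple, and let $\phi(y)$ be the multilinear interpolation at $t$ of the values of $c$ on its grid of runs.

If $\lambda_i=0$, then by Lemma 2(a) no run of positive interpolation weight uses color $i$. Hence $\phi(y)$ depends on neither the choice of flag nor the completion. The map $\phi$ is continuous on each closed simplex of the barycentric subdivision, and therefore on $Y$.

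*Validity.* Take a cell containing $t$, and one of its corner runs. Let $H$ be a set of $n-f$ workers witnessing that this run is good for $a_{\tau_0}$, and let $x$ be one of their outputs. In any corner run $e$, the point $c(e)$ is within $\delta$ of $n-f$ outputs. Since $2f+k<n$, Lemma 2(b) shows that one of these is the unchanged output of a member of $H$. Thus $\|c(e)-x\|\le2\delta$. By convexity, $\|\phi(y)-x\|\le2\delta$. Finally, $a_{\tau_0}$ is within $r$ of $h(y)$. □

The next theorem defeats all seeds on a single instance. Its latency bound does not depend on the number of seeds.

**Theorem 2** (One instance against all seeds)**.** *Let $\pi:\mathbb R^d\to\mathbb R^k$ be a coordinate projection, and let $\mu>2\delta$. Let $(a_z)$ be a finite-valued family indexed by $z=(z_1,\dots,z_\ell)\in(\mathbb R^k)^\ell$. Suppose that every model $x$ valid for $a_z$ satisfies $\|\pi x-z_s\|\ge\mu$ for all $s$. Then, for every $k$-fast protocol with $\ell$ seeds, there is an instance $a_z$ on which no seed resists.*

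*Proof.* Let $W\subset\mathbb R^k$ be a closed ball containing the $2\delta$-neighborhood of the projections of all possible outputs, over all seeds. View $S=\mathbb R^k\cup\{\infty\}$ as a sphere. Fix a continuous map $\theta:S\to\mathbb R^k$ that is the identity on $W$. Give each $w\in X=S^\ell$ the instance indexed by $(\theta(w_1),\dots,\theta(w_\ell))$. Choose $r$ so that moving $w$ by at most $r$ moves each $\theta(w_s)$ by less than $\mu-2\delta$.

Suppose some seed resists on every instance. Then the open sets $U_1,\dots,U_\ell$ of Theorem 1 cover $X$.

Take any $h:Y\to U_s$ as in that theorem, with $s$-th component $h_s:Y\to S$. The corresponding $\phi$ satisfies $\pi\phi(y)\in W$ and $\pi\phi(y)\ne\theta(h_s(y))$. Since $\theta$ fixes $W$, we get $\pi\phi(y)\ne h_s(y)$ for all $y$. Therefore $h_s$ is homotopic to the antipode of $\pi\phi$. The map $\pi\phi$ factors through a ball, so $h_s$ is null-homotopic.

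Let $u_s\in H^k(X;\mathbb F_2)$ be the pullback of the generator of $H^k(S;\mathbb F_2)$ under the $s$-th projection. Every $k$-dimensional homology class of $U_s$ comes from a finite complex of dimension at most $k$. So $u_s$ vanishes on all these classes and restricts to zero on $U_s$. It therefore lifts to $H^k(X,U_s;\mathbb F_2)$.

The cup product $u_1\cdots u_\ell$ then lifts to $H^{k\ell}(X,\bigcup_sU_s;\mathbb F_2)=0$. But this product is nonzero by the Künneth formula, a contradiction. □

## 4. Thresholds for Learning

### 4.1. Stationary Points

Here $\nabla Q$ is $K$-Lipschitz, Assumptions 1 and 2 hold, and a model is valid if $\|\nabla Q(x)\|\le\epsilon$.

**Theorem 3** (Exact value of a seed)**.** *Let $d,\ell\ge1$ and $\epsilon^*=\sqrt{K\Delta/\ell}$.*

*(a) If $\epsilon>\epsilon^*$ and $\delta>0$, there is a silent protocol with $\ell$ seeds and the following guarantee. For every $Q$ there are numbers $\epsilon_s$ with $\frac1\ell\sum_s\epsilon_s^2\le\epsilon^2$ such that, under seed $s$, with probability at least $1-\beta$, all honest outputs are pairwise within $\delta$ and have gradient norm at most $\epsilon_s$.*

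*(b) If $\epsilon+2K\delta<\epsilon^*$, every $1$-fast protocol with $\ell$ seeds has an instance on which no seed resists.*

*Proof.* (a) We use the implicit midpoint rule. Fix $0<\gamma<1/K$, set $y_1=0$, and define

$$x_s=y_s-\gamma g_s,\qquad g_s=\nabla Q(x_s),\qquad y_{s+1}=x_s-\gamma g_s.$$

Thus $x_s$ is the fixed point of the contraction $x\mapsto y_s-\gamma\nabla Q(x)$. Expanding $Q$ around $x_s$ in both directions gives

$$Q(y_s)-Q(x_s)\ge\Big(\gamma-\tfrac{K\gamma^2}2\Big)\|g_s\|^2,\qquad Q(x_s)-Q(y_{s+1})\ge\Big(\gamma-\tfrac{K\gamma^2}2\Big)\|g_s\|^2.$$

Summing over $s$, we obtain

$$\sum_{s=1}^\ell\|g_s\|^2\le\frac{\Delta}{2\gamma-K\gamma^2}.\tag{3}$$

The right side tends to $K\Delta$ as $\gamma\to1/K$. Choose $\gamma$ so that it is below $\ell\epsilon^2$.

Each worker runs the successive contractions with mini-batch gradients. Under seed $s$, it outputs its approximation of $x_s$. Errors of size $\zeta$ in $y_s$ and in the gradients contribute at most $(1+\gamma)\zeta/(1-\gamma K)$ to the error in $x_s$. The remaining error decays geometrically from $\gamma\|g_s\|$, which (3) bounds uniformly in $Q$.

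Fix $\eta>0$. By Chebyshev's inequality and a union bound, finitely many iterations and samples put every worker within $\eta$ of $x_s$ with probability at least $1-\beta$. Take $\eta\le\delta/2$ small enough, and set $\epsilon_s=\|g_s\|+K\eta$.

(b) Let $\pi x$ be the first coordinate of $x$. For $z\in\mathbb R^\ell$, define

$$Q_z(x)=\int_{-\infty}^{\pi x}\max_s\big(\epsilon^*-K|u-z_s|\big)_+\,du.$$

The gradient is bounded, $K$-Lipschitz in $x$ and continuous in $z$. Each of the $\ell$ triangles has area $(\epsilon^*)^2/K$, so $0\le Q_z\le\Delta$. A valid model satisfies $|\pi x-z_s|\ge(\epsilon^*-\epsilon)/K>2\delta$ for every $s$. Theorem 2 applies with $k=1$. □

**Remark 1** (Ergodic guarantees)**.** The convergence bound of Kardam concerns an average over iterates. Suppose seedless workers only have to agree, within $\delta$, on an ordered list of $\ell$ models of which one is valid. Treating the list as a single model, Theorem 2 applies with $k=\ell$. So for $\ell$-fast protocols, $K\Delta/\ell$ is also the exact limit of such guarantees.

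### 4.2. Local Minima

Now $\nabla^2Q$ is $\rho$-Lipschitz in operator norm, and Assumptions 1 and 2 hold. Put $\kappa=\sqrt{\rho\epsilon}$. A model is valid if $\|\nabla Q(x)\|\le\epsilon$ and $\nabla^2Q(x)\succeq-\kappa I$. Let

$$N=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}=\frac{\Delta\rho^2}{\kappa^3},$$

and assume $N\ge2$.

**Lemma 3** (Negative curvature at exponentially many points)**.** *Let $\ell\le2^{k-1}$. For every $z\in(\mathbb R^k)^\ell$ there is a function $F_z:\mathbb R^k\to[0,700]$ such that:*

- *$\|\nabla^2F_z\|\le5600$, and $\nabla^2F_z$ is $410\sqrt k$-Lipschitz;*
- *$\nabla F_z$ is uniformly bounded and continuous in $z$;*
- *$\lambda_{\min}(\nabla^2F_z(z_s))\le-1$ for every $s$.*

*Proof.* Let $v(x)=\min\{1,(4-\min_s\|x-z_s\|)_+\}$, and define

$$u(x)=\sup_y\inf_w\big[v(w)+2\|w-y\|^2-4\|y-x\|^2\big].$$

Lasry & Lions (1986) prove that, for bounded uniformly continuous $v$, this regularization with coefficients $\frac1{2a}<\frac1{2a'}$ has a $\max\{\frac1{a'},\frac1{a-a'}\}$-Lipschitz gradient. Here that constant is $8$, in every dimension.

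Taking $w=x$ gives $u\le v$. Taking $y=x$, and using that $v$ is $1$-Lipschitz, gives $u\ge\max\{0,v-1/8\}$. The map $v\mapsto u$ is nonexpansive in the supremum norm, so $u$ is continuous in $z$ in that norm.

Let $g$ be a standard Gaussian vector in $\mathbb R^k$, and set

$$P_tu(x)=\mathbb E\,u\big(x+\sqrt{t/k}\,g\big),\qquad F_z=\int_1^{700}P_tu\,dt.$$

The bounds on $F_z$ and $\|\nabla^2F_z\|$ follow at once. By Gaussian integration by parts, $P_t$ maps a function bounded by $C$ to one with gradient norm at most $C\sqrt{k/t}$. Applied to $u$, and to differences of such functions, this gives the second item. Applied to the second directional derivatives of $u$, it bounds the Lipschitz constant of $\nabla^2F_z$ by $\int_1^{700}8\sqrt{k/t}\,dt\le410\sqrt k$.

The heat equation gives

$$\frac1{2k}\operatorname{tr}\nabla^2F_z=P_{700}u-P_1u.$$

We have $u\ge7/8$ within distance $3$ of $z_s$. By Markov's inequality, $P_1u(z_s)\ge\frac78\cdot\frac89=\frac79$.

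On the other hand, $u\le1$ is supported on $\ell$ balls of radius $4$, each of volume at most $(32\pi e/k)^{k/2}$. The Gaussian density at time $700$ is at most $(k/(1400\pi))^{k/2}$. Hence

$$P_{700}u\le\ell\,(16e/700)^{k/2}\le\ell\,4^{-k}\le\tfrac14.$$

The mean eigenvalue of $\nabla^2F_z(z_s)$ is therefore at most $2(\frac14-\frac79)<-1$. □

**Theorem 4** (Seed length for local minima)**.**

*(a) There is a silent protocol with $O(N\log(dN/\beta))$ seed bits and polynomially many samples such that, on every instance, at least a $1-\beta$ fraction of the seeds succeed with probability at least $1-\beta$. This holds even for $\delta=0$.*

*(b) There is a universal $c>0$ with the following property. If $b+1\le\min\{d,cN\}$ and $2\delta<\sqrt{\epsilon/\rho}$, every $(b+1)$-fast protocol with $b$ seed bits has an instance on which no seed resists. The gradient of this instance is $O(\kappa)$-Lipschitz.*

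*Proof.* (a) We run cubic regularization from $x=0$ with rounded derivatives. Suppose $g$ and a symmetric $H$ approximate the gradient and Hessian at $x$ within $\epsilon/200$ and $\kappa/200$. Let $u$ minimize $\langle g,u\rangle+\frac12u^\top Hu+\frac\rho6\|u\|^3$, with a fixed tie-breaking rule, and put $r=\|u\|$.

The minimizer satisfies $g+Hu+\frac\rho2ru=0$ and $H+\frac\rho2rI\succeq0$ (Nesterov & Polyak, 2006). Taylor's theorem then gives

$$\begin{aligned}
Q(x+u)-Q(x)&\le-\tfrac{\rho r^3}{12}+\tfrac{\epsilon r}{200}+\tfrac{\kappa r^2}{400},\\
\|\nabla Q(x+u)\|&\le\rho r^2+\tfrac{\epsilon+\kappa r}{200},\\
\lambda_{\min}(\nabla^2Q(x+u))&\ge-\tfrac32\rho r-\tfrac\kappa{200}.
\end{aligned}$$

If $r\le\frac12\sqrt{\epsilon/\rho}$, then $x+u$ is valid and we output it. Otherwise we move to $x+u$, and $Q$ drops by at least $\frac7{120}\rho r^3\ge\Delta/(140N)$. There are thus at most $T=\lceil140N\rceil+1$ steps.

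Let $\alpha=\min\{\epsilon,\kappa\}/(200d)$ and $J=\lceil2d^2T/\beta\rceil$. The seed is a uniform $(s_1,\dots,s_T)\in[J]^T$. At step $t$, round every entry of the gradient and Hessian to the nearest point of $\alpha(\mathbb Z+s_t/J)$. This meets the required accuracy.

Consider the ideal trajectory, obtained by rounding the exact derivatives. Its $t$-th point does not depend on $s_t$. Each of the at most $2d^2$ entries at that point is within $\alpha/(4J)$ of a rounding boundary for at most one value of $s_t$. So for at least a $1-\beta$ fraction of the seeds, this never happens.

Under such a seed, any worker whose estimates are accurate to $\alpha/(4J)$ reproduces the ideal trajectory exactly. Mini-batches of polynomial size, with finite differences for the Hessian, give this accuracy to all workers with probability at least $1-\beta$.

(b) Let $k=b+1$, $\ell=2^b$ and $w=820\sqrt k\,\kappa/\rho$. Let $\pi$ project on the first $k$ coordinates. Using Lemma 3, define

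$$Q_z(x)=2\kappa w^2F_{z/w}(\pi x/w).$$

Its Hessian is $\rho$-Lipschitz and has norm $O(\kappa)$. With $c=10^{-9}$,

$$0\le Q_z\le1400\,\kappa w^2\le10^9k\kappa^3/\rho^2\le\Delta.$$

Whenever $\pi x=z_s$, the Hessian has an eigenvalue at most $-2\kappa$. A valid model therefore satisfies $\|\pi x-z_s\|\ge\kappa/\rho>2\delta$ for every $s$. Theorem 2 concludes the proof. □

### 4.3. Beyond Gradients

On a finite data domain, a fast protocol achieves essentially nothing that a silent one cannot, whatever the learning problem.

**Corollary 1** (Fast implies silent)**.** *Let the oracle sample from an unknown distribution $a$ on $k+1$ points. Let $x$ be valid if $\mathrm{err}(a,x)\le\epsilon$, where $\mathrm{err}$ is continuous and $L$-Lipschitz in $x$. For every $k$-fast protocol with finitely many seeds and every $\eta>0$, there is a silent protocol with the same seeds and the following guarantee. Whenever a seed resists on $a$ in the original protocol, then with probability at least $1-\eta$ the silent outputs are pairwise within $\eta$ and have error at most $\epsilon+2L\delta+\eta$.*

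*Proof.* For each seed, apply Theorem 1 to the simplex of distributions. Choose $r$ so that moving $a$ by $2r$ changes the error of each possible output by at most $\eta$. Let $Y\subseteq U$ be a polyhedral neighborhood of $\bar A$, and let $h$ be the inclusion.

Each worker computes its empirical distribution $\hat a$ and outputs $\phi(\hat a)$, or $0$ if $\hat a\notin Y$. With enough samples, with probability at least $1-\eta$, all the $\hat a$ lie in $Y$ and are as close to $a$ as we wish. Theorem 1 bounds the error, and uniform continuity of $\phi$ gives agreement. □

On infinite domains, even an unlimited seed may not suffice. Let $\mathcal H$ be a class of binary classifiers on a countable domain. The oracle returns examples from a distribution realizable by $\mathcal H$. The workers must all output the *same* classifier, not necessarily in $\mathcal H$, with error at most $\epsilon$. We use three published facts.

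1. If $\mathcal H$ has finite Littlestone dimension, then for all $\epsilon,\nu>0$ it has a *replicable* learner. Its error is at most $\epsilon$ with probability at least $1-\nu$. Two executions with shared randomness and independent samples coincide with probability at least $1-\nu$ (Ghazi et al., 2021; Kalavasis et al., 2023).
2. There is $c'>0$ such that, if the Littlestone dimension is infinite, no $(0.1,c'/(m^2\log m))$-differentially private learner with $m$ examples has error at most $1/16$ with probability at least $15/16$ on all realizable distributions (Alon et al., 2019).
3. Given $J=\Theta(\log(1/\nu))$ items of which at least two thirds are equal, a $(0.1,\nu)$-differentially private algorithm can return the repeated item with probability at least $0.99$ (Bun et al., 2016).

**Theorem 5** (PAC learning)**.**

*(a) If $\mathcal H$ has finite Littlestone dimension, then for all $\epsilon,\eta>0$ a silent protocol succeeds on every realizable distribution with probability at least $1-\eta$ over the seed and the draws.*

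*(b) Otherwise, let $\epsilon=1/16$. For every $1$-fast protocol and every seed distribution, there is a realizable distribution on which the seed fails to resist with probability greater than $1/32$.*

*Proof.* (a) Every worker runs the learner of Fact 1 with $\nu=\eta/n$, using the seed as its randomness.

(b) Let $\mathcal A_s$ be the learner that simulates the omission-free run under seed $s$ and returns the most frequent output. Suppose that $s$ resists on a given distribution.

Apply Lemma 2 with $k=1$ to two independent tape vectors. By (1) and (2), all $M+1$ runs are good with probability at least $7/8$. Each good run has a valid classifier shared by $n-f$ workers. Consecutive runs differ in at most one worker, so this classifier is the same along the whole path. The two ends of the path are independent executions of $\mathcal A_s$. Hence $\mathcal A_s$ returns one fixed valid classifier with probability at least $7/8$.

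Now suppose that, on every realizable distribution, the seed resists with probability at least $31/32$. Draw a seed, run $\mathcal A_s$ on $J$ disjoint samples, and apply Fact 3. The resulting learner is $(0.1,\nu)$-differentially private, and its sample size grows only as $\log(1/\nu)$. For small $\nu$, it fails with probability at most $1/32+0.01+0.01<1/16$. Taking $\nu$ small enough contradicts Fact 2. □

For example, thresholds on the rationals have VC dimension one but infinite Littlestone dimension. With $f=\Theta(n)$, agreeing on an accurate classifier for them takes latency $\Omega(n/\log n)$, whatever the seed.

## 5. Related Work and Concluding Remarks

**Learning without a server.** El-Mhamdi et al. (2021) reduce asynchronous Byzantine nonconvex learning to averaging agreement, given a common seed. Theorem 3 shows that dropping the seed costs nearly linear latency against an adaptive adversary, even with identically distributed data. Attiya & Schiller (2022) prove that nonconvex learning is impossible when the system can be partitioned. Our bounds hold with a large honest majority.

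**Agreement against an all-knowing adversary.** Efron (2026) nearly settled the round complexity of synchronous Byzantine agreement in this model, and we claim nothing new about that problem. Our tasks differ in that all honest workers have the same instance and, for optimization, only need close outputs.

Lemma 1 is a multi-turn form of Marton's (1986) coupling, in the spirit of the attacks of Etesami et al. (2020) and Haitner & Karidi-Heller (2020). Lemma 2 is a product of classical chains of runs. Chor et al. (1989) used such chains to bound failure probabilities, and Chaudhuri et al. (2000) built higher-dimensional versions for set agreement. The face-by-face choice in Theorem 1 is inspired by Gromov's (2010) random cones.

**Replicability and topological complexity.** Silent protocols are replicable algorithms in the sense of Impagliazzo et al. (2022), up to the tolerance $\delta$. Theorem 4(a) uses their randomized rounding. Dixon et al. (2023) and Chase et al. (2023) prove topological lower bounds for replicable estimation and classification. Theorem 5 takes its passage from stability to privacy from Bun et al. (2020) and Ghazi et al. (2021). Its new step is that Byzantine resilience at low latency forces stability.

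Bounding the branching of an algorithm by cup products goes back to Smale (1987). The costs in Theorem 3(b) resemble the one-dimensional resisting oracles of Chewi et al. (2023). We know of no precedent for the exact value $K\Delta/\ell$ or for the exponential gap between stationary points and local minima, even for silent protocols.

**Scope.** The lower bounds rely on an adaptive adversary with full information. With cryptographic setup and a computationally bounded adversary, agreement takes constant expected latency (Cachin et al., 2005). Our thresholds concern what is achievable with unrestricted samples, so they do not deny that communication saves samples. In particular, the protocol of Theorem 3(a) may use a number of samples exponential in $\ell$.

In a synchronous network, $O(f)$ rounds of deterministic agreement (Pease et al., 1980) let the workers share candidate models, test them and adopt one. For fixed $k$ and $f=\Theta(n)$, our latency bounds are therefore tight there up to a logarithm. We do not determine the exact asynchronous latency on the hard side of the thresholds. We also leave open whether the value $K\Delta/\ell$ can be approached with polynomially many samples when the adversary knows the seed.
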